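# The Optimal Overlap of Differentially Private PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an $(\varepsilon,\delta)$-differentially private estimator can correlate with the principal component $v$ of $\mathcal N(0,\mathbf I_d+\theta vv^\top)$ when the sample size $n$ is linear in $d$. The rate of DP-PCA (Liu, Kong, Jain and Oh) and the later minimax bounds leave this open, because they stop being informative once the error is of constant order. Let $\theta\le1$, let $n=(1+\tau)d/\theta^2$, and let $s=\varepsilon/\theta$. We prove that, for $\delta=o(1/n)$, the limiting squared overlap of every private estimator is at most a universal constant times
$$\min\{1,\ \tau,\ s^2\tau^2+s^3\tau\}.$$
We also construct a pure-DP estimator that attains this bound up to logarithmic factors in $\varepsilon,\theta,\tau$. Near the recovery threshold, the optimal overlap is therefore cubic in $\varepsilon$. The mutual-information bound implied by privacy provably cannot yield this result. We use instead a tracing attack built from the leave-one-out resolvent, which turns privacy into a differential inequality for the spectral measure of the output.

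## 1 Introduction

Principal Component Analysis (PCA) is often run on sensitive data whose dimension $d$ is comparable to the sample size $n$. Differential privacy (DP) [6] limits what the released component can reveal about any one record. For Gaussian data, Liu, Kong, Jain and Oh [1] showed that a nearly linear sample size suffices under DP. Their algorithm, DP-PCA, returns a unit vector $w$ with
$$\sin(w,v)=\tilde O\Big(\kappa\sqrt{\frac dn}+\frac{\kappa d\sqrt{\log(1/\delta)}}{\varepsilon n}\Big),\qquad \kappa=\frac{\lambda_1}{\lambda_1-\lambda_2},\tag{1}$$
where $\lambda_1>\lambda_2$ are the top population eigenvalues. They also proved a nearly matching lower bound under pure DP.

For non-private PCA, much more is known at linear sample size. If the covariance is $\mathbf I_d+\theta vv^\top$, the sample eigenvector begins to correlate with $v$ at $n_*=d/\theta^2$ samples. At $n=(1+\tau)n_*$, its squared overlap with $v$ is of order $\min\{1,\tau\}$ [2, 3, 4]. Any improvement of DP-PCA toward this limit runs into the following question: *how much of the non-private overlap can a private estimator keep?*

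We prove a lower bound on the error that answers this question (Theorem 5.1). Let $\theta\le1$ and $s=\varepsilon/\theta\asymp\varepsilon\kappa$. No private estimator has squared overlap larger than a constant times
$$\Psi(s,\tau):=\min\{1,\ \tau,\ s^2\tau^2+s^3\tau\}.\tag{2}$$
For $s\ge1$ this is the non-private order. For $s\le1$ there are three regimes.

| Relative excess of samples | Without privacy | With privacy |
|---|---|---|
| $\tau\le s$ | $\tau$ | $s^3\tau$ |
| $s\le\tau\le1/s$ | $\min\{1,\tau\}$ | $(s\tau)^2$ |
| $\tau\ge1/s$ | $1$ | $1$ |

Since $s\tau\asymp\varepsilon(n-n_*)/(\kappa d)$, the middle row says that the privacy term of Eq. (1) must be evaluated with $n-n_*$ in place of $n$. Only the samples beyond the threshold count toward privacy. The first row has no counterpart in Eq. (1).

One may suspect that the cubic term is slack in the proof. It is not. An $(\varepsilon,0)$-DP estimator attains all three rows up to logarithmic factors that do not grow with $d$ (Theorem 5.2).

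Section 2 sets up the model. Section 3 shows why counting information does not prove Eq. (2), and Section 4 describes what a proof has to overcome. Section 5 states the results, and Section 6 presents the attack with a proof sketch. Complete proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants $c,C,C_0$ and those in $\asymp$ and $\lesssim$ are universal. Limits are taken as $d\to\infty$ with $\theta,\tau,\varepsilon$ fixed. In the proofs, $O(\cdot)$, $o(\cdot)$ and $o_P(\cdot)$ may depend on the fixed parameters. "W.h.p." means with probability tending to one.

## 2 Problem formulation and background on DP

We use the Gaussian family that underlies the lower bound in [1, Theorem 5.3].

**Assumption 1** ($(\theta,\tau)$-model). Fix $\theta\in(0,1]$ and $\tau>0$.

- **A.1.** The vector $v$ is uniform on the unit sphere of $\mathbb R^d$.
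- **A.2.** Given $v$, the records $X=(x_1,\dots,x_n)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\mathbf I_d+\theta vv^\top$.
- **A.3.** $d/n\to\phi:=\theta^2/(1+\tau)$.

An estimator is a randomized map from $X$ to a unit vector $w$, and it may depend on $\theta$ and $\tau$. Its *overlap* is $\mathbb E\langle w,v\rangle^2=1-\mathbb E\sin^2(w,v)$. A bound on the average over $v$ also bounds the worst case, and our estimator is rotation equivariant. Our results are therefore minimax statements as well.

We abbreviate
$$r=\sqrt\phi,\qquad \ell=\frac\theta r=\sqrt{1+\tau},\qquad \bar\tau=\frac{\tau}{1+\tau}=1-\ell^{-2},\qquad p=\frac{\varepsilon\ell}{r}=s(1+\tau).$$
Thus $p=\lim\varepsilon\theta n/d$, and $1/p$ has the order of the privacy term $\kappa d/(\varepsilon n)$ in Eq. (1).

### 2.1 Non-private PCA

Let $S=\frac1n\sum_ix_ix_i^\top$ and $W=(S-(1+\phi)\mathbf I)/r$. Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $W$, with eigenvectors $\hat v=\hat v_1,\hat v_2,\dots,\hat v_d$. In this normalization, the classical results read as follows.

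**Theorem 2.1** ([3, 4, 5]). *Under Assumption 1, the following limits hold in probability:*
$$\omega_1\to z_*:=\ell+\frac1\ell,\qquad\omega_2\to2,\qquad\langle\hat v,v\rangle^2\to q_0:=\frac{\bar\tau}{1+r/\ell}\in\Big[\frac{\bar\tau}2,\bar\tau\Big].$$
*The empirical law of the $\omega_j$ converges to the rescaled Marchenko–Pastur law $\mu$ on $[-2,2]$, which satisfies*
$$\int\frac{d\mu(x)}{t+1/t-x}=\frac t{1+rt},\qquad 0<t<1.$$
*For $\mathcal N(0,\mathbf I_d)$ data, the empirical law has the same limit and $\omega_1\to2$.*

We parametrize the points to the right of $z_*$ by $t\in(0,1/\ell)$ and set
$$z=t+\frac1t,\quad b=1+rt,\quad\sigma=\frac1t-t,\quad\Delta=z-z_*=\frac{(1-\ell t)(1-t/\ell)}t,\quad Z=b\Big(1+\frac rt\Big).\tag{3}$$
Since $Z=1+\phi+rz$, the resolvent is $R=(z\mathbf I-W)^{-1}=r(Z\mathbf I-S)^{-1}$.

### 2.2 Background on Differential Privacy

**Definition 2.2** ([6]). An estimator is $(\varepsilon,\delta)$-DP if $\mathbb P(w(X)\in A)\le e^\varepsilon\,\mathbb P(w(X')\in A)+\delta$ for every measurable $A$ and all datasets $X,X'$ that differ in one record.

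Our results hold whether neighbors arise by replacing a record or by adding or removing one. In the second case, $n$ is treated as a public parameter of the algorithm.

**Lemma 2.3** (Exponential mechanism [7]). *Suppose $|H_X(w)-H_{X'}(w)|\le\varepsilon/2$ for all unit vectors $w$ and all neighbors $X,X'$. Then sampling from the density proportional to $e^{H_X(w)}$ on the sphere is $(\varepsilon,0)$-DP.*

### 2.3 Comparisons with existing results in private PCA

The lower bound in [1] is $\mathbb E\sin(w,v)\ge c\min\{1,\ \kappa\sqrt{d/n}+\kappa d/(\varepsilon n)\}$ for $\delta=0$. This rate was extended to exponentially small $\delta$ in [9] and to polynomially small $\delta$ in [10]. It was recently rederived from mutual information in [11]. These bounds saturate at an unspecified constant. When $p\le1$ they give at best an overlap bound of $1-c$, which near the threshold is weaker than the non-private limit.

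The closest work in spirit is by Yun and Dudeja [12]. They compute the exact asymptotic utility and privacy loss of one algorithm, the exponential mechanism of [8], on a given dataset with $n\asymp d^{3/2}$. We bound all private algorithms, at $n\asymp d$. Appendix A discusses further work and the origins of our tools.

## 3 First attempt: counting information

On independent records, an $(\varepsilon,0)$-DP estimator satisfies $I(w;X\mid v)\le n\varepsilon^2/2$ [16]. This one inequality recovers the known privacy rate for PCA [11], so it is natural to try it here.

**Proposition 3.1.** *Let $w$ be the normalization of $\varepsilon\sqrt n\,\hat v+g$, where $g\sim\mathcal N(0,\mathbf I_d)$. Then $I(w;X\mid v)\le n\varepsilon^2/2$, and the overlap of $w$ tends to $q_0\varepsilon^2/(\varepsilon^2+\phi)$.*

*Proof.* The information is at most the mean relative entropy of $\mathcal N(\varepsilon\sqrt n\,\hat v,\mathbf I)$ with respect to $\mathcal N(0,\mathbf I)$, which is $n\varepsilon^2/2$. Also $\|\varepsilon\sqrt n\,\hat v+g\|^2/n\to\varepsilon^2+\phi$ and $\langle\varepsilon\sqrt n\,\hat v+g,v\rangle^2/n\to\varepsilon^2q_0$ in probability. ∎

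For $s,\tau\le1$ this overlap is of order $s^2\tau$. No argument that uses privacy only through the information inequality can exclude it. The correct answer $\Psi(s,\tau)$ is smaller by a factor of order $s+\tau$.

## 4 Two remaining challenges

This section is heuristic and is not used in the proofs. Take $s,\tau\ll1$.

**First challenge: noise need not be spherical.** Deleting $x_i$ moves $\hat v$ by roughly
$$\frac{\langle x_i,\hat v\rangle}{nr}\sum_{j\ge2}\frac{\langle x_i,\hat v_j\rangle}{\omega_1-\omega_j}\,\hat v_j.$$
This vector has squared length of order $1/(n\tau)$. Hiding it under spherical noise leaves overlap $s^2\tau^2$. However, most of the movement lies along the few eigenvectors near the edge of the bulk. An estimator can put extra noise there at little cost, so high sensitivity alone proves nothing.

**Second challenge: the shape of the noise also leaks.** Those eigenvectors depend on the data, so favoring them is itself a disclosure. A lower bound must first limit how much of $w$ can lie near the edge, at every scale. Only then can it show that too little noise is present to hide $\hat v$. A matching algorithm must reach this limit while remaining private on arbitrary datasets.

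## 5 The optimal overlap

Define
$$Q(p):=\min\{1,\ p^2(p+\bar\tau)\}.$$
Lemma B.1 shows that $q_0\,Q(p)\asymp\Psi(s,\tau)$. So $Q(p)$ is the fraction of the non-private overlap that survives privacy.

**Theorem 5.1** (Lower bound on the error). *Fix $\varepsilon\in(0,1]$ and let $\delta=o(1/n)$. Under Assumption 1, every sequence of $(\varepsilon,\delta)$-DP estimators satisfies $\langle w,\hat v\rangle^2\le C\,Q(p)$ w.h.p., and*
$$\limsup_{d\to\infty}\mathbb E\langle w,v\rangle^2\le C\min\Big\{1,\ \tau,\ \frac{\varepsilon^2\tau^2}{\theta^2}+\frac{\varepsilon^3\tau}{\theta^3}\Big\}.$$

The proof is in Appendix C, with a sketch in Section 6.1.

**Near-optimality of the bound.** In Algorithm 1, the data interact with $w$ only through an auxiliary vector $y$. If no term is clipped, the score equals $\frac d2\alpha\,w^\top Rw$. This score favors $\hat v$ and also enlarges the noise near the edge of the bulk. The maximizing $y$ is typically short, so clipping each record's contribution at $\varepsilon/2$ changes the score very little.

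> **Algorithm 1: Resolvent exponential mechanism**
>
> **Input:** records $x_1,\dots,x_n$ and parameters $\varepsilon,\theta,\tau$.
>
> 1. Set $L=C_0\log\frac{(1+\tau)^2}{\varepsilon\theta^2\tau}$, $\ \tilde p=\frac p{10L}$ and $t=\frac1{\ell(1+\tilde p)}$. Take $\Delta$ and $Z$ from Eq. (3).
> 2. Set $\alpha=\Delta\big(1+\frac{\Delta}{\ell+r}+\frac{\tilde p\Delta}\ell\big)$.
> 3. Define
> $$H(w)=\max_{y\in\mathbb R^d}\Big\{d\sqrt\alpha\,\langle w,y\rangle-\frac{dZ}{2r}\|y\|^2+\sum_i\min\Big(\frac d{2nr}\langle x_i,y\rangle^2,\ \frac\varepsilon2\Big)\Big\}.$$
> 4. Return a unit vector $w$ drawn with density proportional to $e^{H(w)}$.

**Theorem 5.2** (Upper bound on the error). *Fix $\varepsilon\in(0,1]$, and let $C_0$ be a sufficiently large universal constant. Algorithm 1 is $(\varepsilon,0)$-DP on all datasets. Under Assumption 1,*
$$\liminf_{d\to\infty}\mathbb E\langle w,v\rangle^2\ge\max\Big\{\frac1{40}\Psi\Big(\frac s{10L},\tau\Big),\ \ q_0\Big(1-\frac{60L}p\Big)\Big\}.$$

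The proof is in Appendix D. Since $\Psi(s/K,\tau)\ge\Psi(s,\tau)/K^3$ for $K\ge1$, the two theorems combine as follows.

**Corollary 5.3.** *For every $\delta=o(1/n)$, including $\delta=0$, the optimal limiting overlap lies between $c\,\Psi(s,\tau)/L^3$ and $C\,\Psi(s,\tau)$.*

**Comparisons with DP-PCA.** The guarantee (1) needs $n\gtrsim\kappa d/\varepsilon$, that is, $p\gtrsim1$. Up to logarithms, this is exactly the condition for keeping a constant fraction of the non-private overlap. For $p\le1$, extrapolating Eq. (1) suggests that a fraction $p^2$ is kept. Theorem 5.1 shows that no algorithm does this well when $p$ and $\tau$ are both small. The fraction is at most of order $p^2\tau$ for $p\le\tau\le1$, and of order $p^3$ for $\tau\le p$.

**Remarks on the assumptions.** Theorem 5.1 places no restriction on running time or on the number of passes. Algorithm 1 serves to show that the theorem is tight. It uses $\theta$, and we do not claim that it runs in polynomial time. Both theorems are asymptotic in $d$, with constants that are uniform in $\theta$, $\tau$ and $\varepsilon$.

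## 6 Tracing with the resolvent

Consider an attacker who knows $v$ and all records other than $x_i$.

**Step 1: the test.** The attacker forms the resolvent $R_i$ of the other records and chooses $u,u'\in\{v,w\}$. She compares $\langle x_i,R_iu\rangle\langle x_i,R_iu'\rangle$ with its mean for a fresh record. Privacy limits the average discrepancy to a multiple of $\varepsilon\|R_iu\|\|R_iu'\|$.

**Step 2: averaging over the records.** The Sherman–Morrison formula gives $\langle x_i,R_iu\rangle\approx\langle x_i,Ru\rangle/b$. The average of the tests is therefore a bilinear form in $RSR$. Since $RSR=ZR^2-rR$, this form involves only the resolvent.

**Lemma 6.1** (Resolvent tracing). *Under the hypotheses of Theorem 5.1, fix $t\in(0,1/\ell)$ and $u,u'\in\{v,w\}$. Then w.h.p.*
$$\Big|\sigma\langle Ru,Ru'\rangle-\frac1b\,u^\top Ru'-\ell b\,(v^\top Ru)(v^\top Ru')\Big|\le\frac{30\varepsilon}r\,\|Ru\|\,\|Ru'\|.\tag{4}$$

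The proof is in Appendix C.1.

### 6.1 Proof sketch of Theorem 5.1

Suppose $s,\tau\ll1$, so that $\varepsilon/r\asymp s$. Let $m=w^\top Rw$, the Stieltjes transform of the spectral measure of $w$. Differentiating in $t$ gives $t\,m'=\sigma\|Rw\|^2$.

With $u=u'=w$, Eq. (4) yields the differential inequality $t\,m'\le2m$ as long as $\sigma$ exceeds a constant times $s+\tau$. Integrating it shows that $m$ stays bounded, and hence that $\|Rw\|^2\lesssim1/\sigma$. This is the order that $\|Rw\|^2$ has for a vector chosen independently of the data. So $w$ cannot concentrate near the edge at any of these scales.

Since $z-\omega_1\lesssim\sigma^2$, we get $\langle w,\hat v\rangle^2\lesssim\sigma^4\|Rw\|^2\lesssim(s+\tau)^3$. This gives the cubic regime. When $\tau\ge s$, we insert the bound on $\|Rw\|$ into Eq. (4) with $(u,u')=(v,w)$ and obtain $|\langle w,v\rangle|\lesssim s\tau$.

## 7 Discussion

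We have determined, up to logarithmic factors, how much overlap private PCA can achieve at every linear sample size above the threshold, for spikes $\theta\le1$. Away from the threshold, the answer is governed by the privacy term of DP-PCA. Near the threshold, it is governed by the edge of the sample spectrum.

Three questions remain. First, we do not know whether any of the factor $L^3$ is necessary. In particular, it is open whether a positive fraction of $q_0$ can be kept as $\tau\to0$ with $\varepsilon$ and $\theta$ fixed. Second, we do not know whether the cubic regime can be reached in polynomial time. Third, the exponent three comes from the square-root edge of $\mu$, and it would be interesting to see whether it persists for other bulk spectra.

# Appendix

## A Related work

**Private PCA.** DP-PCA has been extended to several components [13] and to data without a spectral gap [14, 15]. That line of work concerns error rates when accurate estimation is possible.

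**Tracing attacks.** Comparing a statistic on members and on fresh records is the fingerprinting method [17, 18, 19], and Lemma B.3 is its standard privacy step. The usual statistic depends on one record, the output and the population. Ours also depends on all the other records. The resolvent acts as an inverse Hessian, and inverse Hessians have been used for membership inference in [20]. Leave-one-out resolvent identities are classical [5]. The weighting in Appendix C.1 is in the spirit of Stein's method for concentration [21]. To our knowledge, it is new to run the attack over a continuum of spectral parameters and integrate the resulting differential inequality.

**Data-dependent noise.** Noise shaped by the empirical covariance appears in private mean estimation [22]. Appendix D uses the Gaussian description of a quadratic Gibbs measure on the sphere. That description goes back to [23] and was developed for private PCA in [12], where it is also observed that the exponential mechanism adds more noise in sensitive directions. Algorithm 1 differs from that mechanism in its resolvent score and in clipping through the auxiliary vector.

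## B Preliminaries

**Lemma B.1.** *For all $s,\tau>0$ and $p=s(1+\tau)$, we have $\frac12\Psi(s,\tau)\le\bar\tau\,Q(p)\le3\Psi(s,\tau)$.*

*Proof.* We have $\bar\tau Q(p)=\min\{\bar\tau,\ s^2\tau^2+s^3\tau(1+\tau)^2\}$ and $\frac12\min\{1,\tau\}\le\bar\tau\le\min\{1,\tau\}$. This gives the first inequality. If $s\tau\le1$, the second follows from $s^3\tau(1+\tau)^2\le2s^3\tau+2s^2\tau^2$. If $s\tau>1$, then $\Psi=\min\{1,\tau\}\ge\bar\tau$. ∎

Let $S_i=S-x_ix_i^\top/n$, $W_i=W-x_ix_i^\top/(nr)$ and $R_i=(z\mathbf I-W_i)^{-1}$. To make these objects always well defined, set $R=\mathbf I$ if the top eigenvalue of $W$ exceeds $z_*+\Delta/2$, and likewise for $R_i$ and $W_i$. Since $W_i\preceq W$, w.h.p. none of these exceptions occurs. Since $W_i\succeq-\frac{1+\phi}r\mathbf I$, the spectra of $R$ and of all $R_i$ lie in a fixed compact subset of $(0,\infty)$.

**Lemma B.2.** *Fix $t\in(0,1/\ell)$.*

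*(a) With $a_i=x_i^\top R_ix_i/(nr)$, we have $\max_i|1-a_i-1/b|=o_P(1)$.*

*(b) $v^\top Rv=\dfrac t{b(1-\ell t)}+o_P(1)$.*

*(c) For any estimator $w$, let $\rho=\langle v,\hat v\rangle\langle\hat v,w\rangle$. Then $v^\top R^kw=\rho/\Delta^k+o_P(1)$ for $k=0,1,2$. In particular,*
$$\langle w,v\rangle^2=q_0\langle w,\hat v\rangle^2+o_P(1).\tag{5}$$

*Proof.* (a) Given $v$, the record $x_i$ is independent of $R_i$. Bernstein's inequality for Gaussian quadratic forms and a union bound give $\max_i|x_i^\top R_ix_i-\operatorname{Tr}(\Sigma R_i)|=O(\sqrt{n\log n})$ w.h.p. The matrices $\Sigma-\mathbf I$ and, w.h.p., $R-R_i$ have rank one and bounded norm. Hence $\operatorname{Tr}(\Sigma R_i)=\operatorname{Tr}R+O(1)$. By Theorem 2.1, $\operatorname{Tr}R/(nr)\to rt/b=1-1/b$.

(b) The matrix $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$ is the sample covariance of standard Gaussian data and is independent of $v$. Since $v$ is uniform, Theorem 2.1 gives $v^\top(Z\mathbf I-S_0)^{-1}v\to t/(rb)$. Write
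$$Z\mathbf I-S=\Sigma^{1/2}\Big(Z\mathbf I-S_0-\frac{Z\theta}{1+\theta}vv^\top\Big)\Sigma^{1/2}.$$
The Sherman–Morrison formula then gives
$$\frac r{v^\top Rv}=\frac{1+\theta}{v^\top(Z\mathbf I-S_0)^{-1}v}-Z\theta\ \longrightarrow\ \frac{(1+\theta)rb}t-\theta b\Big(1+\frac rt\Big)=\frac{rb(1-\ell t)}t.$$

(c) Given $(X,w)$, the density of $v$ on the sphere is proportional to $\exp(\frac{n\theta}{2(1+\theta)}v^\top Sv)$. In the coordinates $v_j=\langle v,\hat v_j\rangle$, it is proportional to
$$\exp\Big(-\sum_{j\ge2}K_jv_j^2\Big),\qquad K_j=\frac{n\theta r(\omega_1-\omega_j)}{2(1+\theta)}.$$

Condition also on all coordinates other than $v_1$ and $v_j$, and write $(v_1,v_j)=\varrho(\cos\varphi,\sin\varphi)$. The angle has density proportional to $e^{-K\sin^2\varphi}$ with $K=K_j\varrho^2$. Under this density $\mathbb E\sin^2\varphi\le C/K$. This is trivial for $K\le1$, and for $K\ge1$ it follows from $2|\varphi|/\pi\le|\sin\varphi|\le|\varphi|$ on $[-\pi/2,\pi/2]$. Thus $\mathbb E[v_j^2\mid X,w]\le C/K_2$ for all $j\ge2$.

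The density of $v$ is invariant under sign changes of the $v_j$, so cross terms vanish. For a bounded function $f$ we get
$$\mathbb E\Big[\Big(\sum_{j\ge2}f(\omega_j)\,v_j\langle\hat v_j,w\rangle\Big)^2\,\Big|\,X,w\Big]\le\frac{C\|f\|_\infty^2}{K_2}=o_P(1),$$
because $\omega_1-\omega_2\to z_*-2>0$. Take $f(x)=(z-x)^{-k}$ on $x\le z_*+\Delta/2$. The remaining term, $j=1$, equals $\rho/\Delta^k+o_P(1)$. ∎

**Lemma B.3.** *Let $\mathbb P,\mathbb P'$ satisfy the inequality of Definition 2.2 in both directions. If $0\le Y\le K$, then $\mathbb EY\le e^\varepsilon\mathbb E'Y+\delta K$, and the same holds with the two laws exchanged. If $|Y|\le K$, then*
$$\mathbb EY\le\mathbb E'Y+(e^\varepsilon-1)\,\mathbb E'|Y|+2\delta K.$$

*Proof.* Integrating tail probabilities gives the first claim. It implies $\mathbb EY_+\le e^\varepsilon\mathbb E'Y_++\delta K$ and $\mathbb EY_-\ge e^{-\varepsilon}\mathbb E'Y_--\delta K$. Subtract, and use $1-e^{-\varepsilon}\le e^\varepsilon-1$. ∎

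## C Lower bound

### C.1 Proof of Lemma 6.1 on resolvent tracing

Let $y,y',y_i,y_i'$ be the unit vectors in the directions of $Ru,\ Ru',\ R_iu,\ R_iu'$. Define
$$F=b^{-2}y^\top Sy'-y^\top\Sigma y',\qquad F_i=b^{-2}y_i^\top S_iy_i'-y_i^\top\Sigma y_i',\qquad T_i=\langle x_i,y_i\rangle\langle x_i,y_i'\rangle-y_i^\top\Sigma y_i'.$$
We have $RSR=ZR^2-rR$, $\ Z/b^2-1=r\sigma/b$ and $\theta=r\ell$. So the left side of Eq. (4) equals $\frac br|F|\,\|Ru\|\|Ru'\|$. Since $b\le2$, it suffices to show that $|F|\le15\varepsilon$ w.h.p.

**Step 1: one record.** Let $\mathbb P$ be the law of $(v,X,w)$. Let $\mathbb P_i'$ be its law when the estimator is run with $x_i$ replaced by zero, or deleted. By privacy, Lemma B.3 applies to this pair.

The quantities $y_i,y_i',F_i$ depend only on $v$, $w$ and the other records. Under $\mathbb P_i'$, conditionally on these, $x_i\sim\mathcal N(0,\Sigma)$. Since $\|\Sigma\|\le2$, the statistic $T_i$ then has mean zero and second moment at most $8$.

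Let $\bar T_i$ be $T_i$ truncated to $[-2\log^2n,\,2\log^2n]$. Under $\mathbb P_i'$, its conditional mean is at most $4/\log^2n$ in absolute value.

Let $\psi$ equal $0$ on $(-\infty,14\varepsilon]$, equal $1$ on $[15\varepsilon,\infty)$, and be linear in between. Two applications of Lemma B.3 give, uniformly in $i$,
$$\mathbb E[\psi(F_i)\bar T_i]\le(e^\varepsilon-1)\sqrt8\;\mathbb E_i'\psi(F_i)+o(1)\le14\varepsilon\,\mathbb E\psi(F_i)+o(1).\tag{6}$$
Here we used $(e^\varepsilon-1)e^\varepsilon\sqrt8\le14\varepsilon$ for $\varepsilon\le1$. The same lemma gives
$$\mathbb E\bar T_i^2=O(1),\qquad\mathbb P\big(|\langle x_i,y_i\rangle|>\log n\big)\le2e^{1-(\log^2n)/4}+\delta=o(1/n),\tag{7}$$
and the same tail bound holds for $y_i'$.

**Step 2: removing the index.** Let $\mathcal G$ be the event that $\omega_1\le z_*+\Delta/2$ and that, for every $i$,
$$\|x_i\|^2\le4d,\qquad|\langle x_i,y_i\rangle|\le\log n,\qquad|\langle x_i,y_i'\rangle|\le\log n,\qquad|1-a_i-1/b|\le\iota_n.$$
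If $\iota_n\to0$ slowly enough, then $\mathbb P(\mathcal G)\to1$ by Theorem 2.1, Eq. (7) and Lemma B.2(a).

On $\mathcal G$, the Sherman–Morrison formula gives
$$Ru=R_iu+\frac{\langle x_i,R_iu\rangle}{nr(1-a_i)}\,R_ix_i,\qquad\langle x_i,R_iu\rangle=(1-a_i)\langle x_i,Ru\rangle.$$
Hence, uniformly in $i$ and on $\mathcal G$,
$$\|y-y_i\|=O\Big(\frac{\log n}{\sqrt n}\Big),\qquad\langle x_i,y_i\rangle=\Big(\frac1b+o(1)\Big)\langle x_i,y\rangle,$$
and likewise for $y'$. Moreover, $\frac1n\sum_i|\langle x_i,y\rangle\langle x_i,y'\rangle|\le\|S\|\le Z$. It follows that on $\mathcal G$, for large $n$,
$$F_i=F+o(1),\qquad\bar T_i=T_i,\qquad\frac1n\sum_iT_i=F+o(1),\qquad\frac1n\sum_i|T_i|=O(1).$$

**Step 3: averaging.** Average Eq. (6) over $i$. By Eq. (7) and Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(1)$. Since $\psi$ is Lipschitz, Step 2 gives
$$\mathbb E\big[\psi(F)\,(F-14\varepsilon)\,\mathbf 1_{\mathcal G}\big]\le o(1).$$
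The integrand is nonnegative, and it is at least $\varepsilon$ on $\mathcal G\cap\{F\ge15\varepsilon\}$. Therefore $F<15\varepsilon$ w.h.p. The same argument applied to $(-F,-F_i,-T_i)$ gives $F>-15\varepsilon$ w.h.p. ∎

### C.2 Proof of Theorem 5.1

Write
$$q=\langle w,\hat v\rangle^2,\quad m(t)=w^\top Rw,\quad M(t)=\|Rw\|^2,\quad\eta=\frac{32\varepsilon}r=\frac{32p}\ell,\quad\sigma_*=\ell-\frac1\ell=\ell\bar\tau.$$
On $(0,1/\ell)$, the function $\sigma(t)$ decreases from $\infty$ to $\sigma_*$. Define $t_0\in(0,1/\ell)$ by
$$\sigma(t_0)=\sigma_0:=2(\sigma_*+\eta).$$

**Step 1: the output cannot concentrate near the edge.** Fix $t\in[t_0/2,t_0]$. By Lemma B.2(c) and the inequality $M\ge q/(z-\omega_1)^2$,
$$\ell b\,(v^\top Rw)^2=\ell b\,q_0\,\frac q{\Delta^2}+o_P(1)\le\sigma_*M+o_P(1).$$
Here $\ell bq_0\le\sigma_*$ because $b\le1+r/\ell$.

Lemma 6.1 with $u=u'=w$ now gives $(\sigma-\sigma_*-30\varepsilon/r)M\le m+o_P(1)$. Since $\sigma/2\ge\sigma_*+\eta$, this implies
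$$\Big(\frac\sigma2+\frac{2\varepsilon}r\Big)M\le m+o_P(1).$$
W.h.p., $M$ is bounded below by a positive constant on $[t_0/2,t_0]$, and $m$ and $M$ are $O(1)$-Lipschitz there. Apply the last display on a sufficiently fine finite grid. The slack $2\varepsilon M/r$ absorbs the errors, so w.h.p.
$$\sigma(t)M(t)\le2m(t)\qquad\text{for all }t\in[t_0/2,t_0].$$

Since $dz/dt=-\sigma/t$, we have $m'(t)=\sigma M/t\le2m/t$. Integrating gives $m(t_0)\le4m(t_0/2)$. By Eq. (3), $\Delta(t_0/2)>1/(2t_0)$, so $m(t_0/2)\le2t_0$ w.h.p. Therefore, w.h.p.,
$$M(t_0)\le\frac{16t_0}{\sigma_0}.\tag{8}$$
From now on $t=t_0$.

**Step 2: the case $\eta\ge\sigma_*$.** W.h.p., $0<z-\omega_1\le z-2=\sigma_0^2/(z+2)\le\sigma_0^2/4$. By Eq. (8),
$$q\le(z-\omega_1)^2M\le\sigma_0^3\le(4\eta)^3\le2^{21}p^3.$$

**Step 3: the case $\eta<\sigma_*$.** Apply Lemma 6.1 with $(u,u')=(v,w)$, and substitute Lemma B.2(b) and (c):
$$\frac{|\rho|}\Delta\,\Big|\frac\sigma\Delta-\frac1b-\frac{\ell t}{1-\ell t}\Big|\le\eta\,\|Rv\|\sqrt M+o_P(1).$$
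By Eq. (3),
$$\frac\sigma\Delta=\frac{1-t^2}{(1-\ell t)(1-t/\ell)}=\frac{\ell t}{1-\ell t}+\frac1{1-t/\ell}.$$
So the second factor on the left equals $\frac1{1-t/\ell}-\frac1b$, which is at least $\frac{t/\ell}{1-t/\ell}$.

Next, $\|Rv\|^2\le\|R\|\,v^\top Rv$, so Lemma B.2(b) gives $\Delta^2\|Rv\|^2\le1-t/\ell+o_P(1)$. Combining these bounds with Eq. (8),
$$\rho^2\le16\,\eta^2\ell^2\,\frac{(1-t/\ell)^3}{t\sigma_0}+o_P(1).$$
Since $t<1/\ell$, we have $1-t/\ell\le1-t^2=t\sigma_0$ and $t\sigma_0\le4\sigma_*/\ell=4\bar\tau$. Hence $\rho^2\le2^{18}p^2\bar\tau^2+o_P(1)$. As $\rho^2=q_0q+o_P(1)$ and $q_0\ge\bar\tau/2$, we obtain $q\le2^{19}p^2\bar\tau+o_P(1)$.

**Conclusion.** In both cases $q\le1$, so $q\le2^{21}Q(p)$ w.h.p. Eq. (5), boundedness and Lemma B.1 give
$$\limsup\mathbb E\langle w,v\rangle^2\le2^{21}\,\bar\tau\,Q(p)\le3\cdot2^{21}\,\Psi(s,\tau).\qquad∎$$

## D The analysis of Algorithm 1

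### D.1 Proof of privacy in Theorem 5.2

On every dataset, the clipped sum is bounded and the coefficient of $\|y\|^2$ is negative. So $H$ is finite and continuous. Each record contributes a term in $[0,\varepsilon/2]$ for every $y$. Changing one record therefore changes the maximum by at most $\varepsilon/2$, and Lemma 2.3 applies. ∎

### D.2 Proof of utility in Theorem 5.2

Throughout, $t$ is the value set in Algorithm 1, and we work on the event $\omega_1\le z_*+\Delta/2$.

**Step 1: the parameters.** Let $\chi=1-t/\ell=\frac{\tilde p+\bar\tau}{1+\tilde p}\le1$. Eq. (3) gives $\Delta=\ell\tilde p\chi$. Define
$$q_1=\frac{\tilde p\Delta^2}{\ell\alpha}\in(0,1),\qquad\Omega=\frac{q_1}{1-q_1}=\frac{\tilde p^2\chi}{1+\Delta/(\ell+r)},\qquad\gamma=\frac{q_1(1-q_1)}2.$$
Since $\Delta/(\ell+r)\le\tilde p$,
$$\frac{Q(\tilde p)}4\le\frac{\tilde p^2(\tilde p+\bar\tau)}{(1+\tilde p)^2}\le\Omega\le\tilde p^2.\tag{9}$$
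We will show that $\langle w,\hat v\rangle^2\ge q_1-\gamma$ w.h.p.

**Step 2: a Gaussian representation.** Let $H_0$ be the score without clipping. Its maximizer is $y=\sqrt\alpha\,Rw$, and for unit vectors $w$,
$$H_0(w)=\frac{d\alpha}2\,w^\top Rw=\frac{d\alpha}{2(z-\omega_1)}-\frac d2\sum_{j\ge2}B_j\langle w,\hat v_j\rangle^2,\qquad B_j=\frac\alpha{z-\omega_1}-\frac\alpha{z-\omega_j}.$$
Evaluating the clipped objective at this $y$ shows that
$$0\le D(w):=H_0(w)-H(w)\le\sum_i\Big(\frac d{2nr}\langle x_i,y\rangle^2-\frac\varepsilon2\Big)_+.\tag{10}$$

Uniformly in $j\ge2$, we have $B_j=B(\omega_j)+o_P(1)$, where $B(x)=\frac{\alpha(z_*-x)}{\Delta(z-x)}$ is decreasing. Using $z_*-2=\ell(1-1/\ell)^2\ge\ell\bar\tau^2/4$ and $\alpha/\Delta\ge1+\tilde p^2\chi$, we get
$$B(2)\ge(1+\tilde p^2\chi)\,\frac{\bar\tau^2/4}{1/4+\tilde p\chi}>\frac{\bar\tau^2}4=:B_0.$$
So w.h.p. $B_0\le B_j\le O(1)$ for all $j\ge2$.

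Given $S$, draw $\xi=\sum_{j\ge2}\xi_j\hat v_j$ with independent $\xi_j\sim\mathcal N(0,1/(dB_j))$. If $\|\xi\|<1$, set
$$w(\xi)=\xi+\sqrt{1-\|\xi\|^2}\;\hat v,\qquad J=(1-\|\xi\|^2)^{-1/2}.$$
Otherwise set $w(\xi)=\hat v$ and $J=0$. The factor $J$ is the surface element of a hemisphere in these coordinates, and $H$ is even. Hence the output of Algorithm 1 satisfies
$$\mathbb P\big(\langle w,\hat v\rangle^2<q_1-\gamma\,\big|\,X\big)=\frac{\mathbb E_\xi\big[J\,e^{-D(w(\xi))}\,\mathbf 1\{\|\xi\|^2>1-q_1+\gamma\}\big]}{\mathbb E_\xi\big[J\,e^{-D(w(\xi))}\big]}.\tag{11}$$

Theorem 2.1 at $t=1/\ell$ gives $\int(z_*-x)^{-1}d\mu=1/(\ell+r)$. Therefore
$$\mathbb E_\xi\|\xi\|^2=\frac1d\sum_{j\ge2}\frac1{B_j}\ \longrightarrow\ \int\frac{d\mu}B=\frac\Delta\alpha\Big(1+\frac\Delta{\ell+r}\Big)=1-q_1.\tag{12}$$

**Step 3: the numerator of Eq. (11).** W.h.p., $\mathbb E_\xi\|\xi\|^2\le1-q_1+\gamma/2\le1$. For $0\le\zeta\le B_0/2$,
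$$\log\mathbb E_\xi\,e^{\zeta d\|\xi\|^2/2}=-\frac12\sum_{j\ge2}\log\Big(1-\frac\zeta{B_j}\Big)\le\frac d2\Big(\zeta\,\mathbb E_\xi\|\xi\|^2+\frac{\zeta^2}{B_0}\Big).$$
Markov's inequality with $\zeta=\gamma B_0/4$ gives
$$\mathbb P_\xi\big(\|\xi\|^2>1-q_1+\gamma\big)\le e^{-d\gamma^2\bar\tau^2/128}.$$

The density of $\xi_2^2+\xi_3^2$ is at most $d\sqrt{B_2B_3}/2$. By independence, the density of $\|\xi\|^2$ is also $O(d)$, and so $\mathbb E_\xi J^{3/2}=O(d)$. By Hölder's inequality and $D\ge0$, the numerator is w.h.p. at most
$$O(d)\,\exp\big(-d\gamma^2\bar\tau^2/384\big).\tag{13}$$

**Step 4: the denominator of Eq. (11).** Let $y=\sqrt\alpha\,Rw(\xi)$. By Eq. (12) and Chebyshev's inequality, $\|\xi\|^2\to1-q_1$ in probability, jointly in $(X,\xi)$. In the same way,
$$\|y\|^2\ \longrightarrow\ \frac{\alpha q_1}{\Delta^2}+\int\frac{\Delta\,d\mu(x)}{(z_*-x)(z-x)}=\frac{\tilde p}\ell+\frac1{\ell+r}-\frac t{1+rt}\le\frac{2\tilde p}\ell.$$
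The last inequality holds because $t\mapsto t/(1+rt)$ is $1$-Lipschitz and $1/\ell-t\le\tilde p/\ell$.

We also have $\|S\|\to(1+\theta)(1+r/\ell)\le4$, $\ d/(2nr)\to r/2$ and $r\tilde p/\ell=\varepsilon/(10L)$. Hence w.h.p.
$$\frac d{2nr}\,y^\top Sy\le\frac\varepsilon{2L}.$$
Let $\Xi_i=\langle x_i,y\rangle/\sqrt{y^\top Sy}$. Eq. (10) then gives, w.h.p.,
$$D(w(\xi))\le\frac\varepsilon{2L}\sum_i(\Xi_i^2-L)_+.$$

Multiplying the $n\times d$ data matrix on the left by an orthogonal matrix preserves its law and leaves $S$ unchanged. The vector $y$ depends on the data only through $S$. So $(\Xi_1,\dots,\Xi_n)$ is uniform on the sphere of radius $\sqrt n$. Represent it as a normalized Gaussian vector and apply the law of large numbers. With $g\sim\mathcal N(0,1)$,
$$\frac1n\sum_i(\Xi_i^2-L)_+\ \longrightarrow\ \mathbb E(g^2-L)_+\le\frac4e\,\mathbb E\,e^{(g^2-L)/4}\le3e^{-L/4}.$$

Thus, with joint probability tending to one, $\|\xi\|<1$ and $D(w(\xi))\le2ne^{-L/4}$. For $X$ in an event of probability tending to one, these two conditions hold with $\xi$-probability at least $1/2$. Since $J\ge1$ when $\|\xi\|<1$, the denominator is w.h.p. at least
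$$\tfrac12\exp\big(-2ne^{-L/4}\big).\tag{14}$$

**Step 5: the choice of $L$.** By Eqs. (13) and (14), the ratio (11) tends to zero in probability provided that
$$768\,e^{-L/4}<\phi\,\gamma^2\bar\tau^2.\tag{15}$$
Let $\beta=\varepsilon\phi\bar\tau\le1/4$, so that $L=C_0\log(1/\beta)$. We have $\phi\ge\beta$, $\bar\tau\ge\beta$ and $\beta\le p\le1/\beta$. Eq. (9) gives $\beta^3/(400L^2)\le\Omega\le\beta^{-2}$, and therefore
$$\gamma=\frac\Omega{2(1+\Omega)^2}\ge\frac18\min\{\Omega,1/\Omega\}\ge\frac{\beta^3}{3200L^2}.$$
So Eq. (15) holds once $L^4e^{-L/4}\le c\beta^9$. This is true for a large universal $C_0$, because $L^4e^{-L/4}\le Ce^{-L/8}=C\beta^{C_0/8}$.

**Conclusion.** By Eq. (9), w.h.p.
$$\langle w,\hat v\rangle^2\ge q_1-\gamma\ge\frac{q_1}2\ge\frac{Q(\tilde p)}{10}.$$
Eq. (5), the bound $q_0\ge\bar\tau/2$ and Lemma B.1 now give the first bound of Theorem 5.2.

The second bound is trivial if $\tilde p<1$. If $\tilde p\ge1$, Eq. (9) gives $\Omega\ge\tilde p/4$, so
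$$1-(q_1-\gamma)\le\frac32(1-q_1)\le\frac6{\tilde p}=\frac{60L}p.$$
Eq. (5) then gives the second bound. ∎
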